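\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\qedbox}{\hfill$\square$\medskip}
\newcommand{\tod}{\stackrel{d}{\longrightarrow}}
\newcommand{\oP}{o_{\mathbb P}}
\newcommand{\OP}{O_{\mathbb P}}
\newcommand{\R}{$(R_\ell(b,\rho))$}

\begin{document}

\begin{center}
{\bf A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR THE BIAS-REDUCED\\
ESTIMATOR OF THE WEIBULL TAIL-COEFFICIENT}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vskip3ex
\noindent
{\bf Abstract.} {\it This paper concerns the least-squares estimator of the
Weibull tail-coefficient $\theta$ due to Diebolt, Gardes, Girard and Guillou.
We obtain its asymptotic normality from an exact formula for its weights and one
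summation by parts. The rate and the variance are those of the original theorem,
and the hypotheses are weaker. The centering has to be corrected: as printed, the
original theorem is false, and its hypotheses do not even imply consistency. We
determine exactly when centering at $\theta$ is valid, and we compute the
asymptotic bias for smooth tails.}

\vskip4ex

\section{Introduction}\label{sec:intro}

Consider $n$ independent observations from a distribution function $F$, ranked as
$X_{1,n}\le\dots\le X_{n,n}$. The distribution has Weibull tail-coefficient
$\theta>0$ if the generalized inverse of $H=-\log(1-F)$ has the form
\begin{equation}\label{model}
H^{-1}(y)=y^\theta\ell(y),\qquad \ell \mbox{ slowly varying at infinity.}
\end{equation}
Inference on $\theta$ uses the top $k+1$ observations, where throughout
$k=k_n\to\infty$ and $k/n\to0$. Estimators of Hill type are studied in
\cite{BTV,Girard}, and weighted versions in \cite{GG,GBW}. Their bias is usually
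described by a second-order condition.

\medskip\noindent
{\bf Assumption \R.} {\it For some $\rho<0$, some function $b$ tending to $0$ at
infinity, and every $A>1$,
$$
\frac{\log(\ell(\lambda y)/\ell(y))}{b(y)K_\rho(\lambda)}\longrightarrow1
\quad\mbox{as $y\to\infty$, uniformly in $\lambda\in(1,A]$,}
$$
where $K_\rho(\lambda)=\int_1^\lambda t^{\rho-1}dt$.}

\medskip\noindent
For $1\le j\le k$, put
$$
L=\log\frac nk,\qquad L_j=\log\frac nj,\qquad x_j=\frac L{L_j},\qquad
Z_j=jL_j\,(\log X_{n-j+1,n}-\log X_{n-j,n}).
$$
For $v\in\mathbb R^k$, let $\Phi(v)$ be the intercept of the least-squares line
through the points $(x_j,v_j)$. Following work on Pareto-type tails
\cite{BDGM,BDGS,FH}, Diebolt, Gardes, Girard and Guillou \cite{DGGG} introduced
the bias-reduced estimator
$$
\widehat\theta_n=\Phi(Z)
=\overline Z-\overline x\,
\frac{\sum_{j=1}^k(x_j-\overline x)Z_j}{\sum_{j=1}^k(x_j-\overline x)^2},
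$$
where bars denote averages over $1\le j\le k$. Their main result
\cite[Theorem~3]{DGGG} assumes (\ref{model}), \R,
\begin{equation}\label{slow}
y|b(y)|\to\infty\quad\mbox{as }y\to\infty,
\end{equation}
and
\begin{equation}\label{cond}
\frac{\sqrt k}L\,b(L)\to\Lambda\in\mathbb R,\qquad\mbox{with}\quad
\frac{\log^2k}L\to0\ \mbox{ and }\ \frac{\sqrt k}L\to\infty\quad
\mbox{if }\Lambda=0.
\end{equation}
It asserts that
\begin{equation}\label{claim}
\frac{\sqrt k}L\,(\widehat\theta_n-\theta)\tod{\cal N}(0,\theta^2).
\end{equation}

{\it This assertion is false in that generality, so it cannot be proved as
printed.} We prove (\ref{claim}) with $\theta$ replaced on the left by an explicit
deterministic number $\theta_n$. No hypothesis is added, and
(\ref{slow})--(\ref{cond}) are weakened to
\begin{equation}\label{K}
k\to\infty,\qquad \log k/\log n\to0 .
\end{equation}
The printed conclusion (\ref{claim}) then holds exactly when
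$\theta_n-\theta=o(L/\sqrt k)$. Under (\ref{cond}), this is the case for the Gamma
and half-normal distributions.

The only earlier argument for (\ref{claim}) that we know is the one in
\cite{DGGG}. It first approximates all the $Z_j$ uniformly by a regression model.
It then evaluates the central moments of the $x_j$ through exponential integrals
and a second-order analysis of Riemann sums. Neither step is needed here. The
related theorem of \cite{GG} on linear combinations of upper order statistics
rests on a general limit theorem for $L$-statistics, and it requires
$\sqrt k/\log n\to0$, which (\ref{cond}) excludes.

Our tools are classical. The formula for the weights is an instance of the partial
regression identity of Frisch and Waugh \cite{FW}. Linearizing at the means of the
exponential order statistics is the method of Chernoff, Gastwirth and Johns
\cite{CGJ}; we bound the remainder directly and use none of their theorems.
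R\'enyi's representation and Kolmogorov's inequality serve to locate the order
statistics, as they do in \cite{DGGG}.

Section~\ref{sec:reg} sets up the representation of the log-spacings and revisits
the regression model. The main theorem is stated in Section~\ref{sec:main}, and
the counterexamples in Section~\ref{sec:counter}. After some remarks in
Section~\ref{sec:concl}, all proofs are gathered in Section~\ref{sec:proofs}.

\section{Exponential representation of the log-spacings}\label{sec:reg}

Write $g=\log H^{-1}$, which is defined for large arguments. R\'enyi's
representation \cite{Renyi} says that a standard exponential sample of size $n$,
ranked in decreasing order, is distributed as $(E_1,\dots,E_n)$, where
$E_j=\sum_{i=j}^n f_i/i$ and the $f_i$ are independent standard exponential
variables. We may therefore take $X_{n-j+1,n}=H^{-1}(E_j)$. Set
$m_j=\mathbb EE_j=\sum_{i=j}^n1/i$. The log-spacings and their deterministic
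counterparts are
\begin{equation}\label{Zz}
Z_j=jL_j\,\bigl(g(E_j)-g(E_{j+1})\bigr),\qquad
z_j:=jL_j\,\bigl(g(m_j)-g(m_{j+1})\bigr).
\end{equation}

The main theorem needs nothing more from this section. For completeness we also
treat the two other theorems of \cite{DGGG}, by a condensed form of the argument
given there. The first is the regression model.

\begin{proposition}\label{prop:reg}
Under (\ref{model}), \R, (\ref{slow}) and (\ref{K}),
$$
\max_{1\le j\le k}\left|\frac{Z_j}{f_j}-\theta-b(L)x_j^{-\rho}\right|=\oP(b(L)).
$$
\end{proposition}

\noindent
In \cite[Theorem~1]{DGGG} the error is not divided by $f_j$. The statement there is
\begin{equation}\label{additive}
\max_{1\le j\le k}\left|Z_j-\bigl(\theta+b(L)x_j^{-\rho}\bigr)f_j\right|=\oP(b(L))
\end{equation}
for some independent standard exponential $f_j$, and this can fail
(Section~\ref{sec:counter}). The relative form is enough to recover
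\cite[Theorem~2]{DGGG} unchanged.

\begin{corollary}\label{cor:mean}
Assume (\ref{model}), \R, (\ref{slow}) and $\sqrt k\,b(L)\to\lambda\in\mathbb R$,
as well as (\ref{K}) when $\lambda=0$. Then
$$
\sqrt k\,\Bigl(\overline Z-\theta-\frac{b(L)}k\sum_{j=1}^kx_j^{-\rho}\Bigr)
\tod{\cal N}(0,\theta^2).
$$
\end{corollary}

\section{Asymptotic normality of the bias-reduced estimator}\label{sec:main}

Define
$$\theta_n=\Phi(z).$$
This is the value that the estimator takes on the deterministic sample
$H^{-1}(m_1),\dots,H^{-1}(m_n)$. Our main result is the following.

\begin{theorem}\label{th:main}
Under (\ref{model}), \R\ and (\ref{K}),
$$
\frac{\sqrt k}L\,(\widehat\theta_n-\theta_n)\tod{\cal N}(0,\theta^2).
$$
\end{theorem}

\noindent
It covers every distribution and every sequence $k_n$ allowed in
\cite[Theorem~3]{DGGG}.

\begin{corollary}\label{cor:iff}
Assume (\ref{model}), \R, (\ref{slow}) and (\ref{cond}). Then (\ref{K}) holds, so
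Theorem~\ref{th:main} applies. Moreover, (\ref{claim}) is true if and only if
$\theta_n-\theta=o(L/\sqrt k)$.
\end{corollary}

To express the centering in terms of $b$ and $\rho$, one has to control a further
derivative of $\ell$. When $\ell$ is differentiable, let
$\varepsilon(y)=y\ell'(y)/\ell(y)$. Letting $\lambda\downarrow1$ in \R\ gives
$\varepsilon\sim b$. The differentiated form of this relation is
\begin{equation}\label{smooth}
\ell\mbox{ is of class $C^2$ near infinity and }\ y\varepsilon'(y)\sim\rho\,b(y).
\end{equation}

\begin{theorem}\label{th:smooth}
Assume (\ref{model}), \R, (\ref{K}) and (\ref{smooth}). If
$\sqrt k\,b(L)/L\to\Lambda\in\mathbb R$, then
$$
\frac{\sqrt k}L\,(\widehat\theta_n-\theta)\tod
{\cal N}\bigl((1+\rho)\Lambda,\ \theta^2\bigr).
$$
\end{theorem}

\noindent
For such tails, (\ref{claim}) thus holds precisely when $\rho=-1$ or $\Lambda=0$.
The appendix checks (\ref{smooth}) for the Gamma and half-normal distributions,
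where $\rho=-1$, and for the class ${\cal D}(\alpha,\beta)$ of \cite{DGGG}.

\section{Counterexamples}\label{sec:counter}

Take $k=\lfloor(\log n)^3\rfloor$, so that $k\sim L^3$. We use two distributions
with $\theta=1$.
\begin{itemize}
\item $F_1={\cal D}(1,1/2)$ is given by $H^{-1}(y)=y+\sqrt y$. Here $\rho=-1/2$,
$b(y)=-1/(2\sqrt y)$ and $\Lambda=-1/2$. It is one of the distributions simulated
in \cite{DGGG}.
\item $F_2$ is given by $H^{-1}(y)=y$ on $[0,1]$ and by the increasing function
$$
H^{-1}(y)=y\exp\int_1^y\frac{\log s+\sin s}{s^2}\,ds,\qquad y\ge1 .
$$
Here $\rho=-1$, $b(y)=(\log y)/y$ and $\Lambda=0$.
\end{itemize}
Both satisfy (\ref{model}), (\ref{slow}), (\ref{cond}) and, by the appendix, \R.

\begin{proposition}\label{prop:counter}
{\rm(i)} For $F_1$, the left side of (\ref{claim}) converges in distribution to
${\cal N}(-1/4,1)$.

\noindent
{\rm(ii)} For $F_2$, $\widehat\theta_n=1-\frac12\sin L+\oP(1)$. In particular,
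$\widehat\theta_n$ is not consistent.

\noindent
{\rm(iii)} For $F_1$, (\ref{additive}) fails for at least one of the two
admissible rate functions $b(y)$ and $b^*(y)=b(y)(1-1/\log y)$.
\end{proposition}

The gap behind (i) and (ii) is in the first display of \cite[Section~7.5]{DGGG}.
There, a uniform error $\oP(b(L))$ in the $Z_j$ is taken to produce an error of
the same order in $\Phi(Z)$. But Lemma~\ref{lem:weights} and (\ref{riemann}) below
show that the absolute values of the weights of $\Phi$ have a sum asymptotic to
$2L/e$. The intercept extrapolates to $0$ from points $x_j$ that all tend to $1$.

\section{Concluding remarks}\label{sec:concl}

The proof of Theorem~\ref{th:main} uses \R\ only through the first-order estimate
(\ref{eta}) below. The theorem is therefore also valid whenever $yg'(y)\to\theta$,
which includes the Weibull distributions themselves.

Some condition such as (\ref{smooth}) is unavoidable in Theorem~\ref{th:smooth}.
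Deleting $\sin s$ from the definition of $F_2$ leaves $\theta$, $b$ and $\rho$
unchanged, yet makes $\widehat\theta_n$ consistent. Hence no centering that
depends on $F$ only through $(\theta,b,\rho)$ can be valid under the original
hypotheses.

Finally, (\ref{claim}) is used in the proof of \cite[Theorem~1]{DGGG2} on extreme
quantiles. The centering in that result should be re-examined, which we do not
attempt here.

\section{Proofs}\label{sec:proofs}

Theorem~\ref{th:main} depends only on Sections~\ref{sec:prelim}
and~\ref{sec:pfmain}. Sums without limits run over $1\le j\le k$.

\subsection{Preliminary lemmas}\label{sec:prelim}

Assume (\ref{K}) and put $t_j=\log(k/j)=L_j-L$. Since $0\le t_j\le\log k=o(L)$, we
have $x_j\to1$ uniformly in $j$. If $h$ is continuous on $[0,\infty)$ with
polynomial growth, dominated convergence gives
\begin{equation}\label{riemann}
\frac1k\sum h(t_j)=\int_0^1h\Bigl(\log\frac k{\lceil ks\rceil}\Bigr)ds
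\longrightarrow\int_0^\infty h(t)e^{-t}dt .
\end{equation}
The first lemma gives the weights of the estimator exactly.

\begin{lemma}\label{lem:weights}
Let $\tau=\sum x_j^2t_j/\sum x_j^2$, $u_j=x_j(t_j-\tau)$ and $S=\sum u_j^2$. Then
$$
\Phi(v)=\frac LS\sum u_jv_j\quad\mbox{for all }v\in\mathbb R^k,\qquad
\tau\to1,\qquad S\sim k .
$$
\end{lemma}

\noindent
{\bf Proof of Lemma~\ref{lem:weights}.}
The choice of $\tau$ gives $\sum u_jx_j=0$. Since $x_jt_j=L(1-x_j)$, we have
$u_j=L-(L+\tau)x_j$, and therefore $S=L\sum u_j$. Write $v_j=\Phi(v)+cx_j+e_j$,
where the least-squares residual $e$ is orthogonal to $(1,\dots,1)$ and to
$(x_j)$, hence to $(u_j)$. Then $\sum u_jv_j=\Phi(v)\sum u_j=\Phi(v)S/L$. By
(\ref{riemann}), the averages of $t_j$ and $t_j^2$ tend to $1$ and $2$. As
$x_j\to1$ uniformly, $\tau\to1$ and $S/k\to2-2+1=1$. \qedbox

The second lemma says that $g$ is nearly affine on
$I_n=[L-3\log k,\,L+3\log k]$.

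\begin{lemma}\label{lem:slope}
Under (\ref{model}) and \R, uniformly for $y<y'$ in $I_n$,
\begin{equation}\label{slope}
g(y')-g(y)=\bigl(\theta+b(y)(1+o(1))\bigr)\log(y'/y)
\qquad\mbox{and}\qquad b(y')\sim b(y).
\end{equation}
In particular,
\begin{equation}\label{eta}
\eta_n:=\sup_{y<y'\ {\rm in}\ I_n}
\left|L\,\frac{g(y')-g(y)}{y'-y}-\theta\right|\longrightarrow0 .
\end{equation}
\end{lemma}

\noindent
{\bf Proof of Lemma~\ref{lem:slope}.}
Uniformly, $y\sim y'\sim L$, so $K_\rho(y'/y)\sim\log(y'/y)\sim(y'-y)/L$. With \R,
this gives the first part of (\ref{slope}), and (\ref{eta}). Next, \R\ at $y'$
shows that $\log(\ell(2y)/\ell(y'))\sim b(y')K_\rho(2)$. Applied at $y$, with
$\lambda=2$ and $\lambda=y'/y$, it shows that the same quantity is equivalent to
$b(y)K_\rho(2)$. \qedbox

It remains to locate the order statistics. Comparison with $\int ds/s$ gives
\begin{equation}\label{mj}
m_{j+1}\le L_j\le m_j=m_{j+1}+1/j .
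\end{equation}
The variables $D_j=E_j-m_j=\sum_{i=j}^n(f_i-1)/i$ satisfy
$\mathbb ED_j^2=\sum_{i=j}^ni^{-2}\le2/j$. By Kolmogorov's inequality,
$M_n=\max_{j\le n}|D_j|$ satisfies $\mathbb P(M_n>a)\le2/a^2$. Thus the event
$\Omega_n=\{M_n\le\log k\}$ has probability tending to $1$. For large $n$,
(\ref{mj}) shows that on $\Omega_n$ all $m_j$ and $E_j$ with $j\le k+1$ belong
to $I_n$.

\subsection{Proof of Theorem~\ref{th:main}}\label{sec:pfmain}

Work on $\Omega_n$, and for $j\le k+1$ put
$$r_j=L\bigl(g(E_j)-g(m_j)\bigr)-\theta D_j .$$
By (\ref{eta}), $|r_j|\le\eta_n|D_j|$. Since $x_jL_j=L$ and
$j(D_j-D_{j+1})=f_j-1$, formula (\ref{Zz}) gives
$$
x_j(Z_j-z_j)=\theta(f_j-1)+j(r_j-r_{j+1}).
$$
Multiply by $t_j-\tau$ and sum. By Lemma~\ref{lem:weights},
\begin{equation}\label{decomp}
\frac SL\,(\widehat\theta_n-\theta_n)=\theta\sum(t_j-\tau)(f_j-1)+R_n,
\qquad R_n=\sum a_j(r_j-r_{j+1}),
\end{equation}
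where $a_j=j(t_j-\tau)$. By (\ref{riemann}), $\sum(t_j-\tau)^2\sim k$ and
$\sum(t_j-\tau)^4=O(k)$. Lyapunov's theorem therefore yields
$$
k^{-1/2}\sum(t_j-\tau)(f_j-1)\tod{\cal N}(0,1).
$$
For the remainder, sum by parts, with $a_0=0$ and $a_k=-k\tau$:
$$
R_n=\sum(a_j-a_{j-1})\,r_j+k\tau\,r_{k+1}.
$$
Here $a_j-a_{j-1}=t_j-\tau-(j-1)\log\frac j{j-1}$. The last product lies in
$[0,1]$ and is read as $0$ for $j=1$. For large $n$ we have $0\le\tau\le2$, hence
$|a_j-a_{j-1}|\le t_j+3$. Using $\mathbb E|D_j|\le\sqrt{2/j}$, we obtain
$$
\mathbb E\bigl(|R_n|\,{\bf 1}_{\Omega_n}\bigr)
\le\sqrt2\,\eta_n\Bigl(\sum\frac{t_j+3}{\sqrt j}+2\sqrt k\Bigr)
\le\eta_n\sqrt{2k}\,\Bigl(\int_0^1\frac{3-\log s}{\sqrt s}\,ds+2\Bigr)
=o(\sqrt k).
$$
So $R_n=\oP(\sqrt k)$. Divide (\ref{decomp}) by $\sqrt k$ and use $S\sim k$.
\qedbox

\subsection{Proof of Corollary~\ref{cor:iff}}

If $\Lambda=0$, then (\ref{K}) is immediate from (\ref{cond}). If $\Lambda\ne0$,
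then $\sqrt k\sim\Lambda L/b(L)=o(L^2)$ by (\ref{slow}), and (\ref{K}) follows
again. The left side of (\ref{claim}) is the variable of Theorem~\ref{th:main}
shifted by the number $\sqrt k(\theta_n-\theta)/L$. A deterministic shift
preserves the limit law if and only if it tends to $0$. \qedbox

\subsection{Proof of Theorem~\ref{th:smooth}}

We only have to evaluate $\theta_n$. We have $yg'(y)=\theta+\varepsilon(y)$, and
$\varepsilon,\varepsilon'$ are bounded near infinity, so $g''(y)=O(1/y)$. By
(\ref{mj}) and the mean value theorem, $z_j=L_jg'(\xi_j)$ with
$|\xi_j-L_j|\le1/j$. Hence $z_j=\theta+\varepsilon(L_j)+O(1/j)$ uniformly in $j$.
Since $\sum|u_j|/j=O(\log^2k)=o(\sqrt k)$, Lemma~\ref{lem:weights} gives
\begin{equation}\label{bias1}
\theta_n=\theta+\Phi\bigl((\varepsilon(L_j))_j\bigr)+o(L/\sqrt k).
\end{equation}
By (\ref{smooth}) and (\ref{slope}), $\varepsilon'(y)\sim\rho\,b(L)/L$ uniformly
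on $I_n$. As $1-x_j=x_jt_j/L$, it follows that, uniformly in $j$,
$$
\varepsilon(L_j)=\varepsilon(L)+\rho\,b(L)(1-x_j)+o\bigl(b(L)/L\bigr)\,t_j .
$$
The first two terms form an affine function of $x_j$ with intercept
$\varepsilon(L)+\rho\,b(L)$. The third contributes $o(b(L))$ to $\Phi$, because
$\sum|u_j|t_j=O(k)$. Since $\varepsilon\sim b$,
\begin{equation}\label{bias2}
\Phi\bigl((\varepsilon(L_j))_j\bigr)=(1+\rho+o(1))\,b(L).
\end{equation}
Thus $\sqrt k(\theta_n-\theta)/L\to(1+\rho)\Lambda$, and Theorem~\ref{th:main}
concludes the proof. \qedbox

\subsection{Proof of Proposition~\ref{prop:reg} and Corollary~\ref{cor:mean}}

Recall that $f_j=j(E_j-E_{j+1})$. On $\Omega_n$, (\ref{slope}) and the mean value
theorem for the logarithm give, uniformly in $j$,
$$
Z_j/f_j=\bigl(\theta+b(L)(1+o(1))\bigr)\,L_j/\zeta_j,
\qquad \zeta_j\in[E_{j+1},E_j].
$$
By (\ref{mj}), $|\zeta_j-L_j|\le1+M_n$. So $\max_j|L_j/\zeta_j-1|=\OP(1/L)$, which
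is $\oP(b(L))$ by (\ref{slow}). As $x_j^{-\rho}\to1$ uniformly, the proposition
follows.

In the corollary, if $\lambda\neq0$ then $\sqrt k=o(L)$ by (\ref{slow}), so
(\ref{K}) holds in all cases. The proposition gives
$\overline Z=(\theta+b(L)+\oP(b(L)))\overline f$. Since $\sqrt k\,b(L)$ is
bounded, the variable in the corollary equals
$\theta\sqrt k(\overline f-1)+\oP(1)$, and the central limit theorem applies.
\qedbox

\subsection{Proof of Proposition~\ref{prop:counter}}

(i) This is Theorem~\ref{th:smooth} with $\theta=1$ and $\rho=\Lambda=-1/2$.

\medskip\noindent
(ii) Here $\varepsilon(y)=(\log y)/y+(\sin y)/y$. Both $\varepsilon$ and
$\varepsilon'$ are bounded, which is all that (\ref{bias1}) required. The
computation leading to (\ref{bias2}) applies to the summand $(\log y)/y$ and shows
that it contributes $o(1)$ to $\theta_n$. By Lemma~\ref{lem:weights} and
(\ref{riemann}), the other summand contributes
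$$
\frac1S\sum x_j^2(t_j-\tau)\sin(L+t_j)
={\rm Im}\Bigl(e^{iL}\int_0^\infty(t-1)e^{-(1-i)t}dt\Bigr)+o(1).
$$
The integral equals $(1-i)^{-2}-(1-i)^{-1}=-1/2$. Since $L/\sqrt k\to0$,
Theorem~\ref{th:main} gives
$\widehat\theta_n=\theta_n+\oP(1)=1-\frac12\sin L+\oP(1)$. As a sequence in $n$,
$L$ tends to infinity with increments tending to $0$, so $\sin L$ does not
converge.

\medskip\noindent
(iii) Suppose that (\ref{additive}) holds for $b$ with a vector $(f_j)$ and for
$b^*$ with a vector $(f_j^*)$. Put $s=\log L$ and $\delta=|b(L)|=1/(2\sqrt L)$, so
that $b^*(L)=b(L)+\delta/s$. Eliminating $Z_j$ gives, uniformly in $j$,
$$
f_j=f_j^*+(1+o(1))\,\delta f_j^*/s+\oP(\delta).
$$
With probability tending to $1$, every $j$ with $f^*_j>s$ then has
$f_j>s+\delta/2$, so that
$$
N^*:=\#\{j\le k:f_j^*>s\}\ \le\ N:=\#\{j\le k:f_j>s+\delta/2\}.
$$
Both counts are binomial, with variances at most $ke^{-s}\sim L^2$. However,
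$$\mathbb EN^*-\mathbb EN=ke^{-s}(1-e^{-\delta/2})\sim L^{3/2}/4 .$$
Chebyshev's inequality gives $\mathbb P(N^*>N)\to1$, a contradiction. \qedbox

\section*{Appendix}

We check the assumptions for the distributions mentioned above. In each case
$\varepsilon\sim b$, where $b(y)$ is a nonzero multiple of $y^\rho$ or of
$y^\rho\log y$. This implies \R, because
$\log(\ell(\lambda y)/\ell(y))=\int_1^\lambda\varepsilon(ty)\,dt/t$ and
$\varepsilon(ty)\sim b(y)t^\rho$ uniformly for $t\in[1,A]$. For $F_2$, the relation
$\varepsilon\sim b$ is evident. For the others we verify it together with
(\ref{smooth}).

\medskip\noindent
{\it The class ${\cal D}(\alpha,\beta)$.} Here
$H^{-1}(y)=y^{1/\alpha}(1+y^{-\beta})$, with $\alpha>0$, $0<\beta<1$ and
$\alpha\beta\le1$. Then $\varepsilon(y)=-\beta/(1+y^\beta)$ and
$y\varepsilon'(y)\sim\beta^2y^{-\beta}$. So (\ref{smooth}) holds with
$b(y)=-\beta y^{-\beta}$ and $\rho=-\beta$.

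\medskip\noindent
{\it Gamma distributions of shape $\alpha\ne1$.} The scale does not affect
$\varepsilon$, so take it to be $1$. From
$1/H'(w)=\int_0^\infty(1+s/w)^{\alpha-1}e^{-s}ds$ we get
$$
H'(w)=1+\frac{1-\alpha}w+O(w^{-2}),\quad H''(w)=O(w^{-2}),\quad
H(w)=w+(1-\alpha)\log w+O(1).
$$
With $y=H(w)$ we have $1+\varepsilon(y)=H(w)/(wH'(w))$. Hence
$\varepsilon(y)\sim b(y):=(1-\alpha)(\log y)/y$. Logarithmic differentiation gives
$$
y\varepsilon'(y)=-(1+\varepsilon(y))
\Bigl(\varepsilon(y)+\frac{H(w)H''(w)}{H'(w)^2}\Bigr)\sim-b(y),
$$
which is (\ref{smooth}) with $\rho=-1$.

\medskip\noindent
{\it Half-normal distributions.} The absolute value of a centered Gaussian
variable is the square root of a Gamma variable of shape $1/2$. Taking the square
root halves $g$, and hence $\theta$ and $\varepsilon$. So (\ref{smooth}) holds
with $\theta=1/2$, $b(y)=(\log y)/(4y)$ and $\rho=-1$.

\end{document}
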